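# Distributed Low Rank Approximation of Implicit Functions with Optimal Dependence on the Number of Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $s$ servers holds an $n\times d$ matrix $A^t$, and $A=f(\sum_t A^t)$ is formed entrywise. One server must output a rank-$k$ projection $P$ with $\|A-AP\|_F^2\le\|A-[A]_k\|_F^2+\varepsilon\|A\|_F^2$. Woodruff and Zhong achieved this with $O(sdk^2/\varepsilon^2)$ words plus the cost of a sampler, and asked for better protocols and for lower bounds. We determine the leading term of the communication up to logarithmic factors. For nonnegative local matrices and every nonlinear nondecreasing $f$ satisfying a polynomial growth condition, it is $\kappa_f(s)\,dk/\varepsilon$, where $\kappa_f(s)\in[1,s]$ is given by an explicit formula. For the softmax with parameter $p$ we have $\kappa_f(s)=\max(1,s^{1-2/p})$. Thus the factor $s$ can be reduced polynomially for every fixed $p$, and removed for $p\le2$. For local matrices of arbitrary sign and nonlinear $f$ of at most linear growth, the leading term is $sdk/\varepsilon$. The lower bounds hold for any number of rounds.

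## I. Introduction

The entries of a data matrix are often aggregates of values kept on many machines. Image features, for instance, are pooled over patches, and the patches of one image may be stored in different places. To run Principal Component Analysis (PCA) on such a matrix, the machines must communicate. When the aggregation is nonlinear, adding up sketches of the local matrices does not give a sketch of the global one.

Woodruff and Zhong [1] treated this problem by sampling rows and collecting each sampled row from every server. Each row then costs $sd$ words. This paper asks whether the number of servers and the dimension really have to be multiplied.

**The model** *(generalized partition model [1])***.** Server $t\in[s]$, where $s\ge2$, holds $A^t\in\mathbb R^{n\times d}$. We call its entries *shares*. Put $M=\sum_tA^t$ and $A_{i,j}=f(M_{i,j})$ for a public function $f$. All messages go to or from server 1, which produces the output, as it does in [1].

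We call $f$ *admissible of order* $q\ge1$ if on $[0,\infty)$ it is continuous, nondecreasing and not identically zero, $f(0)=0$, and
$$f(\lambda x)\le\lambda^qf(x)\qquad(\lambda\ge1,\ x\ge0).$$
If negative shares are allowed, we also require $|f(-x)|=f(x)$ for $x\ge0$. Order 1 corresponds to the property $\mathcal P$ that [1] imposes on $f^2$.

**Additive error PCA.** Given $k\le\min(n,d)$ and $\varepsilon\in(0,1)$, the goal is an orthogonal projection $P$ of rank at most $k$ with
$$\|A-AP\|_F^2\le\|A-[A]_k\|_F^2+\varepsilon\|A\|_F^2,\tag{1}$$
where $[A]_k$ is a best rank-$k$ approximation. Theorem 1 of [1] achieves (1) with $O(sdk^2/\varepsilon^2+\mathcal C)$ words. Here $\mathcal C$ is the cost of sampling, which is $s\cdot\mathrm{poly}(k\log(nd)/\varepsilon)$ for functions of order 1.

**Our contributions.** For nonnegative shares, the right replacement for the factor $s$ is
$$\kappa=\kappa_f(s)=\sup_{x>0,\ 1\le\lambda\le s}\frac{\lambda f(x)^2}{f(\lambda x)^2}\in[1,s].$$

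*Algorithmic framework:* Sampled rows need not be collected exactly. Unbiased estimates suffice, even if their noise is as large as the rows themselves (Theorem 1). For nonnegative shares, one such estimate costs $\tilde O(\kappa d+s)$ words. For functions of order 1, the resulting protocol uses
$$O\!\left(\kappa\log^2(2s/\kappa)\,\frac{dk}{\varepsilon}\right)+\tilde O\!\left(\frac{sk^2}{\varepsilon^3}\right)$$
words (Theorem 2). The first term is always $O(sdk/\varepsilon)$, and it keeps the same form for every order $q$. For signed shares and order 1, the bound holds with $s$ in place of $\kappa$.

*Applications:* The shares in the softmax application of [1] are always nonnegative, so the improvement there needs no additional hypothesis. For square-root pooling with fixed $k$ and $\varepsilon$, the communication falls from $\tilde O(sd)$ to $\tilde O(s+d)$.

*Lower bounds:* Every admissible $f$ that is nonlinear on $[0,\infty)$ requires $\Omega(\kappa dk/\varepsilon)$ bits for nonnegative shares (Theorem 3), and $\Omega(sdk/\varepsilon)$ bits for signed shares (Theorem 4). Together with the protocols, this answers the question about additive error left open in [1].

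**Table I.** Leading term up to logarithmic factors, for $\varepsilon$ below a constant depending on $f$, $n\ge k/\varepsilon$ and $d\ge\mathrm{poly}(sk/\varepsilon)$.

| Problem | Upper bound of [1] | Tight bound |
|---|---|---|
| Softmax, $1<p\le2$ | $sdk^2/\varepsilon^2$ | $dk/\varepsilon$ |
| Softmax, $p>2$ | $sdk^2/\varepsilon^2$ | $s^{1-2/p}dk/\varepsilon$ |
| Huber, $L_1$–$L_2$, Fair | $sdk^2/\varepsilon^2$ | $sdk/\varepsilon$ |
| $x^\alpha$, $\alpha>1$, nonnegative shares | not covered | $dk/\varepsilon$ |

**Related work.** Frieze, Kannan and Vempala [2] showed that the span of $O(k/\varepsilon)$ sampled rows contains a good solution. The singular vectors of $O(k/\varepsilon^2)$ sampled rows give one directly [3], which lowers the leading term of [1] to $sdk/\varepsilon^2$. Our framework finds a span first and then optimizes inside it, as is common in sublinear algorithms [4]. The main new points here are the dependence on $s$ and the lower bounds.

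For linear $f$, relative error is possible with $O(sdk)+\mathrm{poly}(sk/\varepsilon)$ words [5], improving on [6]. Dependence on $s$ that is sublinear is known when each row resides on one server [7]. Streaming algorithms for entrywise functions such as $\log(1+|x|)$ appear in [8], [9]. Simulating them in our model makes every server send a sketch of size at least $d$. The works [10]–[12] study scalar quantities, such as frequency moments, of a distributed nonnegative vector.

Our row estimator combines threshold sampling [13] with randomized multilevel debiasing [14], which has also been applied to gradient compression [15]. Our sampler uses exponential scaling as in [10], [16], and the removal of small shares as in [11].

The hard distribution, and the use of conditional independence between servers, follow the lower bounds of Woodruff and Zhang for distinct elements [17], [18]. We also use the Hellinger method of [19], the conditioning of [20], and symmetrization [21]. Lemma 8 is a second moment inequality in the spirit of work on the Gap-Hamming problem [22]–[24].

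## II. Preliminaries

$A_i$ is the $i$-th row of $A$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm, and put $G=\|A\|_F^2$. We assume $G>0$, since otherwise every output is correct. For an orthogonal projection $P$, $\|A-AP\|_F^2=G-\|AP\|_F^2$.

Shares are integer multiples of a public unit $u>0$ and have magnitude at most $\Lambda u$. A word has $O(\log(nds\Lambda/\varepsilon))$ bits, and $\tilde O$ hides powers of this logarithm. Constants in the upper bounds may depend on $q$. The servers share random coins. Newman's theorem [25] removes this assumption, nonconstructively, for $O(s)$ more words and an arbitrarily small constant loss in success probability. The conversation on each link is self-delimiting, so its entropy is at most its expected length.

An admissible $f$ is positive on $(0,\infty)$. For $x>0$ and $\xi,y\ge0$ it satisfies
$$|f(\xi x)-f(x)|\le f(x)\,|\xi^q-1|\le qf(x)\,|\xi-1|\max(1,\xi)^{q-1},\tag{2}$$
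$$f(x)^2\min(s,y/x)\le f(x)^2+\kappa f(y)^2.\tag{3}$$
Inequality (2) holds because $f(\xi x)$ lies between $f(x)$ and $\xi^qf(x)$. Inequality (3) is trivial for $y\le x$. For $y>x$, apply the definition of $\kappa$ with $\lambda=\min(s,y/x)$ and use $f(\lambda x)\le f(y)$.

## III. Sampling based algorithm with noisy rows

We use two primitives. Every call uses fresh randomness.

A *row sampler* returns an index $i$ with probability $Q_i\ge c|A_i|^2/G$, for a constant $c\in(0,1]$, together with a weight $w\ge0$. For some fixed $\gamma>0$, which need not be known,
$$\mathbb E[w\mid i]=(1\pm\varepsilon/100)\,\gamma/Q_i,\qquad \mathbb E[w^2\mid i]\le2\gamma^2/Q_i^2.$$
The sampler assumed in Theorem 1 of [1] reports an accurate estimate $\hat Q_i$ of $Q_i$, and qualifies with $w=1/\hat Q_i$.

A *row estimator with factor* $v\ge1$ takes an index $i$ and returns a vector $\tilde a$ with $\mathbb E\tilde a=A_i$ and $\mathbb E|\tilde a|^2\le v|A_i|^2$.

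For a subspace $\mathcal V$ of dimension at least $k$, let $\mathrm{opt}(\mathcal V)$ be the minimum of $\|A-AP\|_F^2$ over projections onto $k$-dimensional subspaces of $\mathcal V$. The argument of [2] extends to noisy rows.

**Lemma 1.** *Sample $i_1,\dots,i_r$ and let $\tilde a_1,\dots,\tilde a_r$ be estimates of these rows. If $\mathcal V$ contains all the estimates and has dimension at least $k$, then*
$$\mathbb E\,\mathrm{opt}(\mathcal V)\le\|A-[A]_k\|_F^2+\frac{vk}{cr}G.$$

*Proof.* Let the columns of $U\in\mathbb R^{n\times k}$ be top left singular vectors of $A$, and put $Y=\frac1r\sum_lU_{i_l}^T\tilde a_l/Q_{i_l}$. The terms of the sum are independent with mean $U^TA$, so
$$\mathbb E\|Y-U^TA\|_F^2\le\frac1r\sum_{i:Q_i>0}\frac{v|U_i|^2|A_i|^2}{Q_i}\le\frac{vk}{cr}G.$$
The matrix $UY$ has rank at most $k$ and its rows lie in $\mathcal V$. Hence
$$\mathrm{opt}(\mathcal V)\le\|A-UY\|_F^2=\|A-[A]_k\|_F^2+\|Y-U^TA\|_F^2.\qquad∎$$

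A good subspace of $\mathcal V$ can be found from few entries of $A$. Let $V\in\mathbb R^{d\times\rho}$ be an orthonormal basis of $\mathcal V$. A *probe* of row $i$ draws $j_1,\dots,j_\rho$ independently, taking $j$ with probability $|V_j|^2/\rho$, and returns
$$y=\sum_{l=1}^\rho A_{i,j_l}V_{j_l}/|V_{j_l}|^2.$$
A *trial* draws $(i,w)$ from the sampler, makes two independent probes $y,y'$ of row $i$, and returns the $\rho\times\rho$ matrix $w\,y^Ty'$.

**Lemma 2.** *Fix $\mathcal V$. Let $H$ be the average of $r'$ trials, let $P'$ project onto the top $k$ eigenvectors of $H+H^T$, and let $P=VP'V^T$. Then*
$$\mathbb E\|A-AP\|_F^2\le\mathrm{opt}(\mathcal V)+\Big(\frac{\varepsilon}{50}+2\sqrt{\frac{8k}{cr'}}\Big)G.$$

*Proof.* A probe has mean $A_iV$. Each of its $\rho$ terms has second moment at most $|A_i|^2/\rho$, so $\mathbb E|y|^2\le2|A_i|^2$. Therefore $\mathbb EH=\gamma\sum_i\alpha_iV^TA_i^TA_iV$ with $|\alpha_i-1|\le\varepsilon/100$, and
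$$\mathbb E\|H-\mathbb EH\|_F^2\le\frac1{r'}\sum_{i:Q_i>0}\frac{8\gamma^2|A_i|^4}{Q_i}\le\frac{8\gamma^2G^2}{cr'}.$$
Every rank-$k$ projection $P''$ of $\mathbb R^\rho$ satisfies
$$\big|\mathrm{tr}(HP'')/\gamma-\|AVP''\|_F^2\big|\le\varepsilon G/100+\sqrt k\,\|H-\mathbb EH\|_F/\gamma.$$
Since $P'$ maximizes $\mathrm{tr}(HP'')$, it loses at most twice the right side against the best $P''$. Take expectations. ∎

## IV. Framework for distributed PCA

Server 1 can read any entry of $A$ with $O(s)$ words by requesting its shares. This gives the following protocol.

**Algorithm 1** (PCA from noisy rows)

1. Set $r=\lceil50vk/(c\varepsilon)\rceil$ and $r'=\lceil8\cdot10^4k/(c\varepsilon^2)\rceil$.
2. Sample $r$ rows and run the row estimator on each.
3. Server 1 computes the span $\mathcal V$ of the estimates, enlarged to dimension $k$ if necessary.
4. Server 1 performs $r'$ trials, reading the probed entries exactly.
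5. Server 1 outputs the projection $P$ of Lemma 2.

The basis $V$ is never sent to the other servers. They see only the positions of the probed entries.

**Theorem 1.** *Let $f$ be any function. Suppose that a row estimator with factor $v$ costs $\mathcal R$ words in expectation, and that $r+r'$ calls to a row sampler cost $\mathcal C$ words. Then (1) can be achieved with probability at least $0.92$ using*
$$O\Big(\frac{vk}{\varepsilon}\mathcal R+\frac{sk}{\varepsilon^2}\min\Big(d,\frac{vk}{\varepsilon}\Big)+\mathcal C\Big)\ \text{words.}$$

*Proof.* By Lemmas 1 and 2, the nonnegative quantity $\|A-AP\|_F^2-\|A-[A]_k\|_F^2$ has mean at most $0.06\,\varepsilon G$. So (1) fails with probability at most $0.06$. Abort if the estimators use more than $50r\mathcal R$ words, which has probability at most $0.02$. Step 4 reads at most $2r'\min(d,r)$ entries. ∎

Collecting the whole row is an estimator with $v=1$ and $\mathcal R=O(sd)$. Thus, under the hypothesis of Theorem 1 of [1] alone, the leading term drops to $O(sdk/\varepsilon)$.

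## V. Row estimator and sampler

We now construct the two primitives and obtain the main upper bound. Put $L=\lceil\log_2(2s/\kappa)\rceil$, and note that $\kappa L^2=O(s)$.

**Theorem 2.** *Let $f$ be admissible of order $q$. The following numbers of words suffice to achieve (1) with probability at least $0.9$.*

*(a) For nonnegative shares,*
$$O(\kappa L^2dk/\varepsilon)+\tilde O\big(sk^2/\varepsilon^3+s^{2q-1}k/\varepsilon^2\big).$$

*(b) For signed shares and $q=1$, $O(sdk/\varepsilon)+\tilde O(sk^2/\varepsilon^3)$.*

### A. Overview

To estimate a row, each server randomly rounds its small shares to either $0$ or a threshold $\tau$, and reports only the nonzero results. A smaller $\tau$ lowers the error and raises the cost. Inequality (3) bounds the product of the two by $O(\kappa d|A_i|^2)$.

Because $f$ is nonlinear, this estimate is biased. Reducing the squared error of every row to $\varepsilon|A_i|^2$ would cost another factor $1/\varepsilon$. We instead remove the bias by using accurate estimates only occasionally. Subsections B and C assume nonnegative shares.

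### B. Rounding the shares

To *round at* $\tau$, keep a share $x_t\ge\tau$ unchanged. Replace a share $x_t<\tau$ by $\tau$ with probability $x_t/\tau$, and by $0$ otherwise. All choices are independent.

**Lemma 3.** *Let $x=\sum_tx_t$, let $\hat x$ be the sum of the rounded shares, and let $\bar x=\max(x,\tau)$. Then*
$$\mathbb E(f(\hat x)-f(x))^2=O\big(f(\bar x)^2\,\tau/\bar x\big).$$

*Proof.* Put $\xi=\hat x/\bar x$. It is a sum of independent variables in $[0,1]$ and has mean at most 1. Hence $\mathbb Ee^{\xi}\le e^{e-1}$, and each fixed moment of $\max(1,\xi)$ is $O(1)$.

If $x<\tau$, then $|f(\hat x)-f(x)|\le f(\tau)\max(1,\xi)^q$, which suffices.

Suppose $x\ge\tau$. The centered summands of $\hat x$ have magnitude at most $\tau$ and total variance at most $\tau x$. So $\mathbb E(\hat x-x)^4\le3\tau^2x^2+\tau^3x$, and $\mathbb E(\xi-1)^4\le4(\tau/x)^2$. Now use (2) and Cauchy–Schwarz. ∎

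**Lemma 4.** *Let $a=A_i$ and $B\ge4\kappa d$. With $O(B)+\tilde O(s)$ words in expectation, server 1 can obtain $\hat a$ with*
$$\mathbb E|\hat a-a|^2=O(\kappa d/B)\,|a|^2.$$
*If $B\ge sd$, then $\hat a=a$.*

*Proof.* Write $x_j=M_{i,j}$. The expected number of nonzero shares in row $i$ after rounding at $\tau$ is
$$\nu(\tau)=\sum_{t,j}\min(1,A^t_{i,j}/\tau)\le\sum_j\min(s,x_j/\tau).$$
For each $\tau=2^hu$ with $0\le h\le\lceil\log_2(s\Lambda)\rceil$, every server sends its contribution to $\tau\nu(\tau)$. This costs $\tilde O(s)$ words.

Server 1 announces the least such $\tau$ with $\nu(\tau)\le B$. One exists, because the largest has $\nu(\tau)\le d$. The servers round at $\tau$ and send their nonzero shares with the column indices. Server 1 sets $\hat a_j=f(\hat x_j)$.

If $\tau=u$, rounding changes nothing. This includes the case $B\ge sd$. Otherwise
$$\nu(\tau)\ge\nu(\tau/2)/2>B/2\ge2\kappa d.$$
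By (3), $f(\tau)^2\nu(\tau)\le df(\tau)^2+\kappa|a|^2$, and therefore $df(\tau)^2\le|a|^2$. It follows that $\sum_jf(\bar x_j)^2\le2|a|^2$. Using $\tau\le\bar x_j$ and (3) once more,
$$\begin{aligned}\nu(\tau)\sum_jf(\bar x_j)^2\frac{\tau}{\bar x_j}&\le\sum_{j,l}f(\bar x_j)^2\min\Big(s,\frac{x_l}{\bar x_j}\Big)\\&\le\sum_{j,l}\big(f(\bar x_j)^2+\kappa f(x_l)^2\big)\le3\kappa d\,|a|^2.\end{aligned}$$
Divide by $\nu(\tau)>B/2$ and apply Lemma 3. ∎

### C. Removing the bias

**Lemma 5.** *There is a row estimator with factor $O(L)$ and expected cost $O(\kappa Ld)+\tilde O(s)$.*

*Proof.* For $0\le l<L$, let $a^{(l)}$ be the estimate of Lemma 4 with $B=2^{l+2}\kappa d$, and put $a^{(-1)}=0$. Then $a^{(L-1)}=a$, and $\mathbb E|a^{(l)}-a^{(l-1)}|^2=O(2^{-l})|a|^2$.

Draw $l$ with probability $\pi_l$ proportional to $2^{-l}$, so that $2^{-l-1}\le\pi_l\le2^{-l}$. Compute only $a^{(l)}$ and $a^{(l-1)}$, and return
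$$\tilde a=(a^{(l)}-a^{(l-1)})/\pi_l.$$
The mean telescopes to $a$. The second moment is $\sum_lO(2^{-l})|a|^2/\pi_l=O(L)|a|^2$. The expected cost is $\sum_l\pi_l\,O(2^l\kappa d)+\tilde O(s)$. ∎

### D. The sampler

We use CountSketch [26]. For $y\in\mathbb R^m$, it consists of $O(b\log(m/\delta))$ signed sums of coordinates, and it estimates each coordinate by a median of signed counters. With probability $1-\delta$, every error is at most $|y_{\rm tail}|/\sqrt b$. Here $y_{\rm tail}$ omits the $b$ coordinates of largest magnitude.

**Lemma 6.** *Assume that $q=1$ or that the shares are nonnegative. Let $I$ be a public set of positions with $G_I=\sum_{e\in I}A_e^2>0$. Let $E_e$ be shared independent exponential variables of rate 1, and let $\delta=1/\mathrm{poly}(nd/\varepsilon)$. With $\tilde O(s^{2q-1})$ words, server 1 finds the value and position of $\min_{e\in I}E_e/A_e^2$ with probability $1-O(\delta)$.*

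*Proof.* Put $\ell=\ln(1/\delta)$. Suppose first that we know $T$ with $\ell\le TG_I\le2\ell$. The minimum is exponential with rate $G_I$, so it is at most $T$ with probability at least $1-\delta$.

Let $z_e$ be the least $z>0$ with $f(z)^2\ge E_e/T$, or $\infty$ if there is none. Put $y_e=M_e/\max(z_e,u)$. Each server can compute its share of $y$. Since $M_e$ is a multiple of $u$, the inequality $E_e/A_e^2\le T$ implies $|y_e|\ge1$.

If $0<|M_e|<z_e<\infty$, then $E_e/T=f(z_e)^2\le(z_e/|M_e|)^{2q}A_e^2$. Consequently, in all cases,
$$\min(1,|y_e|^{2q})\le\min(1,TA_e^2/E_e).$$
For $x>0$, integration gives
$$\mathbb E\min(1,x/E_e)\le x\big(2+\ln^+(1/x)\big)\le x(2+\ln(nd))+1/(nd).$$
By a Chernoff bound, $\sum_e\min(1,|y_e|^{2q})\le\Psi$ with probability at least $1-\delta$, for a public $\Psi=O(\ell\log(2nd))$.

If $q=1$, let $y'=y$. If $q>1$, obtain $y'$ by discarding all shares of $y$ below $1/(4s)$. Then $y_e-1/4\le y'_e\le y_e$, and every nonzero $y'_e$ is at least $1/(4s)$. In both cases the minimizing position has $|y'_e|\ge3/4$, and
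$$\sum_e\min(1,|y'_e|^2)\le\Psi':=(4s)^{2q-2}\Psi.$$

Each server applies CountSketch with $b=\lceil64\Psi'\rceil$ to its share of $y'$ and sends the counters, rounded to multiples of $1/(8s)$. Server 1 then knows every $y'_e$ to within $1/4$. The positions whose estimates have magnitude at least $1/2$ include the minimizer, and there are at most $16\Psi'$ of them. Server 1 reads these entries exactly. The cost is $\tilde O(s\Psi')=\tilde O(s^{2q-1})$.

Finally, $f(u)^2\le G_I\le nd(s\Lambda)^{2q}f(u)^2$. So a public list of $O(\log(nds\Lambda))$ powers of two contains a valid $T$. Try them all, reading at most $16\Psi'$ entries for each, and return the best entry read. ∎

*Proof of Theorem 2.* Apply Lemma 6 to all positions. The true minimizer lies in row $i$ with probability $Q_i=|A_i|^2/G$. Apply the lemma again to row $i$, with fresh exponentials, and let $w$ be the minimum value. It is exponential with rate $|A_i|^2$. This is a row sampler with $c=1$ and $\gamma=1/G$.

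Choose $\delta$ so that all calls return the true minima with probability at least $0.98$. For (a), use Theorem 1 with the estimator of Lemma 5. For (b), use it with exact rows. ∎

Part (b) also holds when $f^2$ is only within a constant factor of $f_0^2$ for some $f_0$ of order 1, as [1] allows. Indeed, the sampler for $f_0$ is then a row sampler for $f$.

## VI. Applications

### A. Softmax

Server $t$ holds a real matrix $X^t$, and
$$A_{i,j}=\Big(\frac1s\sum_t|X^t_{i,j}|^p\Big)^{1/p},\qquad p\ge1.$$
The shares $|X^t_{i,j}|^p/s$ are nonnegative. The function $f(x)=x^{1/p}$ has order 1, and $\kappa=\max(1,s^{1-2/p})$. Theorem 2 gives
$$\tilde O\big(\max(1,s^{1-2/p})\,dk/\varepsilon+sk^2/\varepsilon^3\big)$$
words. For $p>1$, Theorem 3 matches this up to logarithmic factors when $\varepsilon$ is small, $n\ge k/\varepsilon$ and $d\ge sk/(\kappa\varepsilon^2)$.

For $p=1$, taking the better of our protocol and that of [5] gives the leading term $\tilde O(dk\min(s,1/\varepsilon))$. Theorem 3 matches this too.

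### B. M-estimators

The $\psi$-functions of the Huber, $L_1$–$L_2$ and Fair estimators have order 1 and are bounded. Letting $x\to\infty$ in the definition of $\kappa$ gives $\kappa=s$. So $\tilde\Theta(sdk/\varepsilon)$ is the leading term for both signed and nonnegative shares.

### C. Higher powers

For $f(x)=x^\alpha$ with $\alpha>1$, we have $q=\alpha$ and $\kappa=1$. These functions lie outside the class of [1]. For nonnegative shares their leading term is $\tilde\Theta(dk/\varepsilon)$.

## VII. Lower bounds for additive error algorithms

**Theorem 3.** *For every admissible $f$ there is $c_f>0$ with the following property. Let $s\ge2$, $\varepsilon\le c_f$, $n\ge k/\varepsilon$ and $d\ge sk/(\kappa\varepsilon)$. Consider a protocol that achieves (1) with probability at least $3/5$ on every input with nonnegative shares.*

*(a) If $f$ is not linear on $[0,\infty)$, the protocol uses at least $c_f\,\kappa dk/\varepsilon$ bits.*

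*(b) If $f$ is linear on $[0,\infty)$, it uses at least $c_f\,dk\min(s,1/\varepsilon)$ bits.*

*The hard inputs have $\Lambda=O_f(1)$ for a suitable unit $u$.*

We first show that a solution to (1) reveals many sums of entries to within a small fraction of their standard deviation. We then show that this accuracy requires a long conversation with a typical server holding those entries.

### A. Notations and tools

Information is measured in nats. The Hellinger distance is the metric given by $\mathsf h^2(\mu,\mu')=1-\sum_z\sqrt{\mu(z)\mu'(z)}$. Total variation distance is at most $\sqrt2\,\mathsf h$, and KL divergence is at least $2\mathsf h^2$.

Suppose two disjoint events determined by $Y$ each have probability at least $\beta$. Let $\mu_0,\mu_1$ be the laws of $Z$ given these events, and let $\mu$ be the law of $Z$. Then
$$I(Y;Z)\ge2\beta\big(\mathsf h^2(\mu_0,\mu)+\mathsf h^2(\mu_1,\mu)\big)\ge\beta\,\mathsf h^2(\mu_0,\mu_1).\tag{4}$$

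The inputs that produce a given transcript of a deterministic protocol form a product set. Hence independent inputs stay independent given the transcript.

We also use Latała's inequality [27]. A matrix $\Xi$ with independent centered entries satisfies
$$\mathbb E\|\Xi\|=O\Big(\max_i\big(\textstyle\sum_j\mathbb E\Xi_{ij}^2\big)^{1/2}+\max_j\big(\sum_i\mathbb E\Xi_{ij}^2\big)^{1/2}+\big(\sum_{i,j}\mathbb E\Xi_{ij}^4\big)^{1/4}\Big).$$

Let $R$ be an $n_1\times d_1$ matrix with $n_1=kn_0$, and put $N=n_1d_1$. Split its rows into $k$ blocks of size $n_0$. A *cell* is the intersection of a block with a column. The sum of $R$ over cell $c$ is denoted $\Sigma_c$.

### B. From PCA to cell sums

**Lemma 7.** *For every $\eta>0$ there are $\theta\in(0,1/8]$ and $C_\eta$ with the following property. Let $F\ge1$, $1\le n_0\le\theta^2/\varepsilon$, $n_1\le n$ and $d_1=\lfloor\theta d\rfloor\ge n_1F$. Suppose $f$ takes the value 1 at an allowed share. Suppose the servers hold random nonnegative shares defining, after $f$ is applied, a matrix $R$ with i.i.d. entries such that*
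$$0\le R_e\le\sqrt F,\qquad\mathbb ER_e^2\le1.$$
*Then a $C$-bit protocol as in Theorem 3 yields a deterministic $C_\eta C$-bit protocol whose output at server 1 satisfies*
$$\sum_c\mathbb E(\hat\Sigma_c-\Sigma_c)^2\le\eta N.\tag{5}$$

*Proof.* Let $d_2$ be the power of two in $(d/4,d/2]$. Since $d\ge8k$, we can take $k$ distinct nonconstant rows of the Sylvester–Hadamard matrix of order $d_2$. Replace each $-1$ by $0$. The Gram matrix of these rows is $\frac{d_2}{4}(I+\mathbf 1\mathbf 1^T)$. Repeat the $b$-th row throughout block $b$ to obtain a matrix $S$ of rank $k$ with $\sigma_k(S)^2\ge n_0d/16$.

Run the protocol on $A=[S\ \ R\ \ 0]$, with server 1 supplying $S$. The remaining $n-n_1$ rows are zero, and we omit them. Let $\bar A=\mathbb EA$ and $\Xi=A-\bar A$. Let the columns of $U\in\mathbb R^{n_1\times k}$ be the normalized indicators of the blocks, so that $UU^T\bar A=\bar A$.

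In the columns of $R$, the matrix $\Delta=U^T\Xi$ has entries $(\Sigma_c-\mathbb E\Sigma_c)/\sqrt{n_0}$. Elsewhere it is zero. Server 1 estimates it by
$$\hat\Delta=-U^T\bar A(I-P).$$

Suppose $P$ satisfies (1). Put $A_\perp=(I-UU^T)A=(I-UU^T)\Xi$. Since $UU^TA$ has rank at most $k$,
$$\|U^TA(I-P)\|_F^2+\|A_\perp\|_F^2-\|A_\perp P\|_F^2=\|A(I-P)\|_F^2\le\|A_\perp\|_F^2+\varepsilon G.$$
Also $\Delta-\hat\Delta=U^T\Xi P+U^TA(I-P)$, and the two terms are orthogonal. Hence
$$\|\Delta-\hat\Delta\|_F^2\le\|U^T\Xi P\|_F^2+\|A_\perp P\|_F^2+\varepsilon G=\|\Xi P\|_F^2+\varepsilon G.\tag{6}$$

Let $P_0$ project onto the row space of $S_0=[S\ \ 0\ \ 0]$. Then $\Xi P_0=0$, and
$$\|(I-P_0)P\|_F^2\le k-\mathrm{tr}(P_0P)=\|P_0(I-P)\|_F^2.$$
By (1), $\|A(I-P)\|_F\le\|R\|_F+\sqrt{\varepsilon G}$. Therefore
$$\|\Xi P\|_F\le\|\Xi\|\frac{\|S_0(I-P)\|_F}{\sigma_k(S)}\le\|\Xi\|\frac{2\|R\|_F+\sqrt{\varepsilon G}}{\sqrt{n_0d/16}}.\tag{7}$$

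Let $T$ be a large constant and $K=T^4$. We have $\mathbb E\Xi_e^2\le1$, $\mathbb E\Xi_e^4\le F$ and $d_1\ge n_1F$. So Latała's inequality gives $\mathbb E\|\Xi\|=O(\sqrt{d_1})$. The entries of $\Delta$ are independent, with second moments at most 1 and fourth moments at most $4F$. So $\mathbb E\|\Delta\|_F^4\le5(kd_1)^2$. By Markov's inequality, with probability $1-O(T^{-4})$,
$$\|\Xi\|\le K\sqrt{d_1},\qquad\|R\|_F\le K\sqrt N,\qquad\|\Delta\|_F\le T\sqrt{kd_1}.$$
On this event $G\le2K^2n_1d$, so $\varepsilon G\le4K^2\theta kd_1\le K^2N$. Then (6) and (7) give
$$\|\Delta-\hat\Delta\|_F^2\le\varrho^2:=148K^4\theta kd_1.$$
Choose $\theta$ small enough that $3\varrho\le\sqrt{kd_1}/T$.

Repeat the protocol $O(\log T)$ times on the same input. Select an estimate that lies within $2\varrho$ of more than half of the estimates. Use zero instead if there is none, or if the selected one has norm above $2T\sqrt{kd_1}$. Outside an event $\mathcal B$ of probability $O(T^{-4})$, the result is within $3\varrho$ of $\Delta$. By Cauchy–Schwarz, its mean squared error is at most
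$$kd_1/T^2+\mathbb E\big[(2\|\Delta\|_F^2+8T^2kd_1)\mathbf 1_{\mathcal B}\big]=O(kd_1/T^2).$$
Rescaling by $\sqrt{n_0}$ and adding the known means gives (5) for large $T$. Finally, fix the coins by averaging. ∎

### C. A two-party bound for sums

Alice holds $X=(X_1,\dots,X_N)$ and Bob holds $Y=(Y_1,\dots,Y_N)$. The pairs $(X_e,Y_e)$ are i.i.d. with finite range, and $X_e$ is a bit. Each $Y_e$ determines a *label* $W_e$, and $X_e$ is independent of $Y_e$ given $W_e$.

Fix distinct labels $w_0,w_1$ and a deterministic protocol with transcript $\Pi$. Define
$$Z_e=(\Pi,X_{<e},Y_{>e}),\qquad p_{e,z}(x,i)=\Pr[Z_e=z,\ X_e=x,\ W_e=w_i],$$
$$\omega_{e,z}=\min_{x,i\in\{0,1\}}p_{e,z}(x,i),\qquad\omega_e=\sum_z\omega_{e,z}.$$
The number $\omega_e$ measures how uncertain coordinate $e$ remains. The next lemma shows that these uncertainties add up, even though the transcript may correlate the coordinates.

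**Lemma 8.** *For a real function $g$, let $D=g(1,w_1)-g(0,w_1)-g(1,w_0)+g(0,w_0)$. For every $c\subseteq[N]$ and every function $\hat\Gamma$ of $(Y,\Pi)$,*
$$\mathbb E\Big(\sum_{e\in c}g(X_e,W_e)-\hat\Gamma\Big)^2\ge\frac{D^2}{4}\sum_{e\in c}\omega_e.$$

*Proof.* Define $\phi_e=(-1)^{x+i}\omega_{e,z}/p_{e,z}(x,i)$ on the event $\{Z_e=z,X_e=x,W_e=w_i\}$. Put $\phi_e=0$ if $W_e\notin\{w_0,w_1\}$. Direct summation gives
$$\mathbb E[\phi_e\,g(X_e,W_e)]=D\omega_e,\qquad\mathbb E\phi_e^2\le4\omega_e,$$
$$\mathbb E[\phi_e\mid Z_e,X_e]=\mathbb E[\phi_e\mid Z_e,W_e]=0.$$

The inputs $X$ and $Y$ are independent given $(X_{\le e},Y_{>e})$. They are also independent given $(X_{<e},W_e,Y_{>e})$. Both statements remain true after conditioning on $\Pi$. Thus the last two identities strengthen to
$$\mathbb E[\phi_e\mid\Pi,X,Y_{>e}]=0,\qquad\mathbb E[\phi_e\mid\Pi,X_{<e},Y]=0.$$
By the first, $\phi_e$ is orthogonal to $\phi_{e'}$ and to $g(X_{e'},W_{e'})$ for $e'>e$. By the second, it is orthogonal to $\hat\Gamma$ and to $g(X_{e'},W_{e'})$ for $e'<e$.

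So $\Phi=\sum_{e\in c}\phi_e$ satisfies $\mathbb E\Phi^2\le4\sum_{e\in c}\omega_e$, and its inner product with $\sum_{e\in c}g(X_e,W_e)-\hat\Gamma$ is $D\sum_{e\in c}\omega_e$. Apply Cauchy–Schwarz. ∎

**Lemma 9.** *Let $\beta_i=\Pr[W_e=w_i]$ with $\beta_0\ge\beta_1>0$, and let $X_e$ be a fair bit given either label. Suppose that a set $\mathcal O$ of values of $Y_e$ satisfies the following:*

1. *It contains every value with label $w_1$ and none with label $w_0$.*
2. *Changing any $Y_e$ within $\mathcal O$ does not change the transcript.*
3. *$\Pr[X_e=0,\,Y_e\in\mathcal O]\ge\beta_0/2$.*

*Then $\sum_e\omega_e\ge\beta_1\big(N/4-16H(\Pi)/\beta_0\big)$.*

*Proof.* Put $J_e=I(X_e;Z_e\mid Y_e)+I(Y_e;Z_e\mid X_e)$. Since the pairs are independent,
$$I(X_e;Z_e\mid Y_e)\le I(X_e;\Pi\mid X_{<e},Y),\qquad I(Y_e;Z_e\mid X_e)\le I(Y_e;\Pi\mid Y_{>e},X).$$
The chain rule gives $\sum_eJ_e\le2H(\Pi)$.

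Fix $e$. Let $\mu_{xi}$ be the law of $Z_e$ given $X_e=x$ and $W_e=w_i$. Put $h_1=\mathsf h(\mu_{00},\mu_{10})$ and $h_2=\mathsf h(\mu_{00},\mu_{01})$. Since $I(X_e;Y_e\mid W_e)=0$, inequality (4) gives
$$I(X_e;Z_e\mid Y_e)\ge I(X_e;Z_e\mid W_e)\ge\beta_0h_1^2/2.$$
Given $X_e=0$ and $Y_e\in\mathcal O$, the law of $Z_e$ is $\mu_{01}$, by conditions 1 and 2. Apply (4) conditionally on $X_e=0$ to the events $W_e=w_0$ and $Y_e\in\mathcal O$. This gives $I(Y_e;Z_e\mid X_e)\ge\beta_0h_2^2/2$. Hence $h_1^2+h_2^2\le2J_e/\beta_0$.

Because transcripts correspond to product sets, $\mu_{xi}(z)$ is a function of $(x,z)$ times a function of $(i,z)$. So $\mu_{00}\mu_{11}=\mu_{10}\mu_{01}$ pointwise, and
$$\mathsf h(\mu_{00},\mu_{11})=\mathsf h(\mu_{10},\mu_{01})\le h_1+h_2.$$
Subtracting the three total variation distances to $\mu_{00}$, we get
$$\sum_z\min_{x,i}\mu_{xi}(z)\ge1-2\sqrt2(h_1+h_2)\ge1-4\sqrt{h_1^2+h_2^2}\ge\tfrac12-8(h_1^2+h_2^2).$$
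Therefore $\omega_e\ge\frac{\beta_1}{2}\big(\frac12-16J_e/\beta_0\big)$. Sum over $e$. ∎

### D. Lower bounds

*Proof of Theorem 3.* Multiplying $f$ by a positive constant changes neither the problem nor $\kappa$. In each of three cases we choose $\eta$, take $\theta$ from Lemma 7, and require $c_f\le\theta^2$. Unless stated otherwise, $n_0=\lfloor\theta^2/\varepsilon\rfloor$, so that $N=\Omega_f(dk/\varepsilon)$.

The hypothesis on $d$ gives $d_1\ge\theta d/2\ge n_1\cdot4s/\kappa$. So Lemma 7 applies with any $F\in[1,4s/\kappa]$. It suffices to bound the cost $C'$ of a deterministic protocol satisfying (5). Let $\Pi^t$ be its conversation with server $t$, and let $\Pi$ be the collection of all conversations. Then $\sum_tH(\Pi^t)\le C'$. Put $\kappa_0=300q^24^q$.

**Case 1: $\kappa\ge\kappa_0$.** Take $\eta=1/300$. Choose $a>0$ and $\lambda\in[1,s]$ with $\lambda f(a)^2/f(\lambda a)^2\ge\kappa/2$, and scale so that $f(a)=1$. Then $\lambda\ge\kappa/2$. Set
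$$m=\lceil\lambda\rceil-1,\qquad F=f(ma)^2,\qquad\beta_0=\frac1{2F},\qquad\beta_1=\frac{1-\beta_0}{m}.$$
We have $\kappa/4\le\lambda/2\le m\le s-1$ and $1\le F\le4m/\kappa$. Thus $\beta_0m\ge\kappa/8$, $\beta_1m\ge1/2$ and $\beta_0\ge\beta_1$.

Independently for each position $e$, draw a label $W_e$. It equals $0$ with probability $\beta_0$, and equals each $t\in\{2,\dots,m+1\}$ with probability $\beta_1$. Each such server $t$ receives the share $aX^t_e$. Here $X^t_e$ is an independent fair bit if $W_e\in\{0,t\}$, and is zero otherwise. All other shares of $R$ are zero, and no server is told the labels. Then $R_e\le\sqrt F$ and $\mathbb ER_e^2\le\beta_0F+\frac12=1$.

Let $\bar r=\mathbb E[R_e\mid W_e=0]$ and $\zeta_e=\mathbf 1[W_e=0](R_e-\bar r)$. For each cell,
$$\Sigma_c=\sum_t\Gamma^t_c+\bar r\,\big|\{e\in c:W_e=0\}\big|+\sum_{e\in c}\zeta_e,\qquad\Gamma^t_c=\sum_{e\in c}\mathbf 1[W_e=t]X^t_e.$$
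The $\zeta_e$ are independent and centered. Given $W_e=0$, the variable $\xi=\frac2m\sum_tX^t_e$ lies in $[0,2]$ and has $\mathbb E(\xi-1)^2=1/m$. So (2), applied at $x=ma/2$, gives
$$\mathbb E\zeta_e^2\le\beta_0Fq^24^{q-1}/m\le\eta.$$
Together with (5), this yields $\sum_c\mathbb E\,\mathrm{Var}(\sum_t\Gamma^t_c\mid W,\Pi)\le4\eta N$. The inputs $X^t$ are independent given $(W,\Pi)$, so
$$\sum_t\sum_c\mathbb E\,\mathrm{Var}(\Gamma^t_c\mid W,\Pi)\le4\eta N.\tag{8}$$

Fix $t$. Let Alice hold $X^t$. Let Bob hold $Y_e=(W_e,(X^{t'}_e)_{t'\ne t})$ for all $e$ and simulate the other servers. Their transcript is $\Pi^t$, and $(W,\Pi)$ is a function of $(Y,\Pi^t)$.

Take $w_0=0$, $w_1=t$ and $g(x,w)=x\,\mathbf 1[w=t]$, so that $D=1$. Let $\mathcal O$ consist of the values with nonzero label in which all of Bob's bits are zero. The protocol does not see the labels, and $\Pr[X^t_e=0,Y_e\in\mathcal O]=(1-\beta_0)/2\ge\beta_0/2$. So Lemma 9 applies. Use Lemma 8 with $\hat\Gamma=\mathbb E[\Gamma_c^t\mid W,\Pi]$, and sum over $c$ and $t$. By (8),
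$$4\eta N\ge\frac{\beta_1m}{4}\Big(\frac N4-\frac{16C'}{\beta_0m}\Big).$$
If $C'\le\beta_0mN/128$, the right side is at least $N/64$, while the left side is $N/75$. Hence $C'>\beta_0mN/128\ge\kappa N/1024$.

**Case 2: $\kappa<\kappa_0$ and $f$ is nonlinear.** A continuous function that is additive on the positive rationals is linear on $[0,\infty)$. So there are positive rationals $a,b$ with $f(a+b)\ne f(a)+f(b)$. Scale so that $f(a+b)=1$. Put $D=1-f(a)-f(b)$, $\eta=D^2/100$ and $F=1$.

For independent fair bits $X_e,W_e$, give $aX_e$ to server 2 and $bW_e$ to server 1. Apply Lemmas 8 and 9 with $Y_e=W_e$, $w_i=i$, $\mathcal O=\{1\}$ and $g(x,w)=f(ax+bw)$. They give
$$\eta N\ge\frac{D^2}{8}\Big(\frac N4-32C'\Big).$$
Hence $C'\ge N/256\ge\kappa N/(256\kappa_0)$. This completes (a).

**Case 3: $f$ is linear.** Scale so that $f(x)=x$ for $x\ge0$. Take $\eta=1/8$, $F=1$ and $n_0=\min(s-1,\lfloor\theta^2/\varepsilon\rfloor)$. Let $R$ consist of independent fair bits, and give the $i$-th row of every block to server $i+1$.

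The entries of a cell belong to different servers, so they are independent given $\Pi$. By Pinsker's inequality and the independence of the $R_e$,
$$\frac N8\ge\sum_e\mathbb E\,\mathrm{Var}(R_e\mid\Pi)\ge\sum_e\Big(\frac14-\frac{I(R_e;\Pi)}2\Big)\ge\frac N4-\frac{C'}2.$$
So $C'\ge N/4=\Omega(dk\min(s,1/\varepsilon))$. ∎

The last result shows that nonnegativity is necessary for any saving in $s$.

**Theorem 4.** *Let $f$ be admissible, $\varepsilon\le c_f$, $n\ge k/\varepsilon$ and $d\ge2k/\varepsilon$. For signed shares, with a suitable unit and $\Lambda=O_f(snd)$, achieving (1) with probability $2/3$ requires $\Omega_f(sdk/\varepsilon)$ bits if $f$ is nonlinear on $[0,\infty)$, and $\Omega(sdk)$ bits otherwise.*

*Proof.* We turn a $C$-bit protocol for $s$ servers into a protocol for the two-server inputs $(A^1,A^2)$ of Theorem 3. Their shares are at most $\Lambda_0=O_f(1)$ units.

Publicly draw matrices $B^2,\dots,B^s$ whose entries are independent and uniform on $\{0,u,\dots,(100nd\Lambda_0-1)u\}$. Also draw a uniform $t\in\{2,\dots,s\}$. The second party plays server $t$ with input $A^2+B^t$. The first party plays every other server $t'\ge2$ with input $B^{t'}$, and plays server 1 with input $A^1-\sum_{t'\ge2}B^{t'}$. The sum of the inputs is unchanged.

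For every $t$, this input is within total variation distance $0.01$ of the input in which servers $2,\dots,s$ hold $B^2,\dots,B^s$ and server 1 holds the remainder. The latter distribution does not depend on $t$. Under it, link $t$ therefore carries at most $C/(s-1)$ bits in expectation.

Stop the simulation if that link exceeds $100C/(s-1)$ bits. It still succeeds with probability at least $2/3-0.02>3/5$. Now apply Theorem 3 with two servers. ∎

## VIII. Conclusions

For nonnegative shares and nonlinear admissible $f$, the leading term of the communication is $\kappa_f(s)\,dk/\varepsilon$ up to logarithmic factors. For signed shares and functions of order 1 that are nonlinear on $[0,\infty)$, it is $sdk/\varepsilon$.

We have not shown that the lower order term $\tilde O(sk^2/\varepsilon^3)$ is optimal, so the complexity for small $d$ remains open. It is also open whether the factor $\log^2(2s/\kappa)$ from debiasing can be removed, and whether the same leading term is possible in one round.

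## References

[1] D. Woodruff, P. Zhong. Distributed low rank approximation of implicit functions of a matrix. ICDE 2016. arXiv:1601.07721.

[2] A. Frieze, R. Kannan, S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. J. ACM, 2004.

[3] P. Drineas, R. Kannan, M. Mahoney. Fast Monte Carlo algorithms for matrices II. SIAM J. Comput., 2006.

[4] P. Indyk, A. Vakilian, T. Wagner, D. Woodruff. Sample-optimal low-rank approximation of distance matrices. COLT 2019.

[5] C. Boutsidis, D. Woodruff, P. Zhong. Optimal principal component analysis in distributed and streaming models. STOC 2016.

[6] R. Kannan, S. Vempala, D. Woodruff. Principal component analysis and higher correlations for distributed data. COLT 2014.

[7] Z. Huang, X. Lin, W. Zhang, Y. Zhang. Communication-efficient distributed covariance sketch, with application to distributed PCA. JMLR, 2021.

[8] Y. Liang, Z. Song, M. Wang, L. Yang, X. Yang. Sketching transformed matrices with applications to natural language processing. AISTATS 2020.

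[9] Y. Jiang, Y. Li, Y. Sun, J. Wang, D. Woodruff. Single pass entrywise-transformed low rank approximation. ICML 2021.

[10] H. Esfandiari, P. Kacham, V. Mirrokni, D. Woodruff, P. Zhong. Optimal communication bounds for classic functions in the coordinator model and beyond. STOC 2024.

[11] Z. Huang, Z. Xiong, X. Zhu, Z. Wei. Simple and optimal algorithms for heavy hitters and frequency moments in distributed models. STOC 2025.

[12] D. Woodruff, S. Xie, S. Zhou. Tight bounds for distributed norm estimation. arXiv:2612.02270, 2026.

[13] N. Duffield, C. Lund, M. Thorup. Learn more, sample less: control of volume and variance in network measurement. IEEE Trans. Inf. Theory, 2005.

[14] C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. Oper. Res., 2015.

[15] Z. Zukerman, B. Hamoud, K. Levy. Beyond communication overhead: a multilevel Monte Carlo approach for mitigating compression bias in distributed learning. ICML 2025.

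[16] R. Jayaram, D. Woodruff. Perfect $L_p$ sampling in a data stream. FOCS 2018.

[17] D. Woodruff, Q. Zhang. Tight bounds for distributed functional monitoring. STOC 2012.

[18] D. Woodruff, Q. Zhang. An optimal lower bound for distinct elements in the message passing model. SODA 2014.

[19] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. J. Comput. Syst. Sci., 2004.

[20] M. Braverman, A. Rao. Information equals amortized communication. FOCS 2011.

[21] J. Phillips, E. Verbin, Q. Zhang. Lower bounds for number-in-hand multiparty communication complexity, made easy. SODA 2012.

[22] A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. SIAM J. Comput., 2012.

[23] T. Vidick. A concentration inequality for the overlap of a vector on a large set, with application to the communication complexity of the Gap-Hamming-Distance problem. Chicago J. Theor. Comput. Sci., 2012.

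[24] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. STOC 2019.

[25] I. Newman. Private vs. common random bits in communication complexity. Inf. Process. Lett., 1991.

[26] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. Theor. Comput. Sci., 2004.

[27] R. Latała. Some estimates of norms of random matrices. Proc. Amer. Math. Soc., 2005.
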